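# Computing Minimum-Entropy x-Monotone Regions by Using Parametric Distance Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of splitting $n$ tuples with a Boolean objective attribute by a region of an $N\times N$ grid, where $N\le\sqrt n$, so that the entropy of the splitting is minimum. For connected x-monotone regions, Fukuda, Morimoto, Morishita, and Tokuyama [FMMT96] gave an $O(nN^2)$-time algorithm. A classical bound on lattice polygons sharpens its analysis to $O(n^{2/3}N^2)$.

We give an exact deterministic algorithm that runs in $O(n)+\tilde O(n^{2/3}N^{18/11})$ time, where $\tilde O$ hides powers of $\log n$. For $N=\sqrt n$, the exponent of $n$ drops from $2$ (or $5/3$ with the sharper analysis) to $49/33<1.485$. The gain comes from sharing work among the linear optimizations that the earlier method performs separately. For $N\ge n^{1/3}$ and unrestricted pixel counts, we also prove that a deterministic algorithm using these optimizations only as a black box needs $\Omega(n^{2/3})$ of them.

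## 1 Introduction

### Decision Trees with Region Rules

A standard way to grow a decision tree is to choose, at each node, the test whose splitting has the least entropy [Q93]. Threshold tests on single attributes serve poorly when two numeric attributes are correlated. Fukuda et al. [FMMT96] therefore divide each of the two attributes into $N$ buckets, and test whether a tuple falls in a region of the resulting grid. The family that they implemented is that of *admissible* regions, which are connected and x-monotone. The central task is to find the best of these exponentially many regions.

Their main theorem gives worst-case times of $O(nN^2)$ for admissible regions, $O(nN)$ for based-monotone regions, and $O(nN^3)$ for rectangles and rectilinear convex regions.

### Hand Probing

The method of [FMMT96] builds on the image segmentation algorithm of Asano et al. [ACKT96]; see also the survey [K00]. It maps each region to the pair of its class counts. Since the entropy is concave, an optimum is a vertex of the convex hull of these pairs. The vertices are found by *hand probing* [ES76, DEY86], that is, by repeated calls to a *touching oracle* that returns an extreme point in a given direction. For admissible regions, one call takes $O(N^2)$ time.

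A convex lattice polygon in $[0,n]^2$ has $O(n^{2/3})$ vertices. This fact goes back to Jarník [J26], and the same count is familiar in parametric sequence alignment [GBN94]. Hand probing thus takes $O(n^{2/3}N^2)$ time. This is the best exact bound for admissible regions that we can derive from the literature, and we use it as our baseline.

Fewer calls suffice for approximate solutions [ACKT96, APV06, MP18]. For rectangles, Tatti and Vreeken [TV12] find an exact optimum in $O(N^3)$ time by solving a one-dimensional problem for each pair of columns.

### Main Results – Sharing work among probes

We compute an optimal admissible region in $O(n)+\tilde O(n^{2/3}N^{18/11})$ time (Theorem 3.1). The algorithm works for every distribution of the tuples over the grid, and the buckets need not be equi-depth. The following table omits the $O(n)$ time for counting the tuples in each pixel.

| Method | Time | Time for $N=\sqrt n$ |
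|---|---|---|
| [FMMT96] | $O(nN^2)$ | $O(n^2)$ |
| [FMMT96] with the lattice bound | $O(n^{2/3}N^2)$ | $O(n^{5/3})$ |
| This paper | $\tilde O(n^{2/3}N^{18/11})$ | $\tilde O(n^{49/33})$ |

We turn a probe into a shortest-path problem in a planar graph, and tabulate the distances across small blocks as functions of the probing direction. The technique of Fakcharoenphol and Rao [FR06] then answers a probe from the block boundaries alone. Planar decompositions have been used earlier for other parametric problems, such as spanning trees [AEGH98].

The difficulty is that a region passing through a block may extend far above or below it, so a table depends on tuples outside its block. We measure this dependence by a *load*. We show that small loads give small tables, and that in any one direction few blocks have a large load.

Fukuda et al. observed that a branch-and-bound search needs about $\log n$ calls in practice. Theorem 4.1 shows that, for $N\ge n^{1/3}$ and unrestricted counts, every deterministic search through the touching oracle needs $\Omega(n^{2/3})$ calls in the worst case. In this setting, pruning alone cannot improve the baseline.

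We also give an elementary $O(n)$-time algorithm for based-monotone regions (Theorem 5.1). We claim no new algorithm for rectangles or rectilinear convex regions.

## 2 Entropy and Parametric Weights

### 2.1 Optimal regions

Let $G$ be an $N\times N$ grid with $2\le N\le\sqrt n$, and let $(l,j)$ denote the pixel in row $l$ and column $j$. Each tuple is given with its pixel and its class, 0 or 1. For a set $R$ of pixels, let $x(R)$ and $y(R)$ count its tuples of classes 0 and 1. Put $g(R)=x(R)+y(R)$, $n_1=x(G)$, and $n_2=y(G)$. The splitting by $R$ has entropy $E(x(R),y(R))$, where

$$E(x,y)=-\frac{f(x,y)+f(n_1-x,n_2-y)}{n},\qquad f(x,y)=x\log\frac{x}{x+y}+y\log\frac{y}{x+y}.$$

A region is *admissible* if it occupies consecutive columns, it meets each of them in an interval, and the intervals of adjacent columns share a row. We also admit the empty region, which gives the same splitting as $G$. Let $P$ be the set of points $(x(R),y(R))$ of admissible regions. Since $E$ is concave [FMMT96], its minimum over $P$ is attained at a vertex of $conv(P)$.

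We use a RAM with $\Theta(\log n)$-bit words. As in [FMMT96], comparing two values of $E$ counts as one step. Only $O(n^{2/3})$ such comparisons are made, after $conv(P)$ has been computed by exact integer arithmetic.

### 2.2 Tabulating convex functions

We call $t\in[0,1]$ a *time*, and define

$$w_t(R)=t\,g(R)-x(R)=t\,y(R)-(1-t)\,x(R),\qquad F(t)=\max_{R\text{ admissible}}w_t(R).$$

We call $w_t(R)$ the *weight* of $R$. It is nondecreasing in $t$, and $|w_t(R)|\le n$.

The set $P$ lies in $[0,n_1]\times[0,n_2]$ and contains the corners $(0,0)$ and $(n_1,n_2)$. Any other vertex of $conv(P)$ is therefore extreme for an open set of directions whose coordinates have opposite signs. It appears as a linear piece of $F$, either for the given data or after the two classes are exchanged. Hence it suffices to find the pieces of $F$.

A *lattice function* is a maximum of finitely many lines $t\mapsto gt-x$, where $g$ and $x$ are integers and $0\le g\le 2n$. A line attaining the maximum is *active*. Let $M$ be the least power of two exceeding $4n^2$. We evaluate functions only at the times in

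$$T=\{(2i+1)/(2M):0\le i<M\}.$$

**Lemma 2.1** *At each $t\in T$, a lattice function has exactly one active line, which can be recovered from the function value in $O(\log n)$ time. Every linear piece of the function on $[0,1]$ contains a time in $T$.*

**Proof:** For $t=(2i+1)/(2M)$, we have $2M(gt-x)\equiv(2i+1)g\pmod{2M}$. Since $2i+1$ is invertible modulo $2M$ and $0\le g<2M$, the value determines $g$, and then $x$. The ends of a piece are fractions with denominators at most $2n$, so they are more than $1/M$ apart. ▮

**Lemma 2.2** *Let $\varphi_1,\dots,\varphi_k$ be lattice functions with slopes at most $\Lambda$ on an interval $J\subseteq[0,1]$ of length $\tau$. Let $\beta$ be the number of interior points of $J$ that are breakpoints of some $\varphi_i$.*

*(a) $\beta=O(1+(\tau k^2\Lambda^2)^{1/3})$.*

*(b) If the ends of $J$ lie in $T$, we can build a table that returns any $\varphi_i(t)$, $t\in T\cap J$, in $O(\log n)$ time. The construction evaluates all $k$ functions at $O((1+\beta)\log n)$ times in $T\cap J$, with $\tilde O(k)$ further work for each of these times.*

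**Proof:** (a) We may assume $\tau,\Lambda>0$. At a breakpoint $a/b$ in lowest terms, some slope increases by a positive multiple of $b$. All increases together are at most $k\Lambda$, so at most $k\Lambda/Q$ breakpoints have $b>Q$. Those with $b\le Q$ are at least $1/Q^2$ apart, so they number at most $1+\tau Q^2$. Take $Q=(k\Lambda/\tau)^{1/3}$.

(b) Find the active lines at both ends. If they agree for every function, then by convexity they are valid throughout the interval. Otherwise split at a middle time of $T$ and recurse, stopping at consecutive times of $T$. Every interval that is split contains a breakpoint in its interior, so at most $\beta$ intervals are split at each of the $O(\log n)$ depths. Store the evaluated times in order, with their active lines. ▮

In particular, $F$ has $O(n^{2/3})$ pieces, and $\tilde O(n^{2/3})$ evaluations at times in $T$ reveal all of them.

## 3 Optimization over Admissible Regions

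### 3.1 A planar graph for the touching oracle

We often suppress $t$ in the notation. Write $w_j[a,b]$, $g_j[a,b]$, and $x_j[a,b]$ for the values of $w_t$, $g$, and $x$ on rows $a,\dots,b$ of column $j$. Put $S_j(b)=w_j[1,b]$, with $S_j(0)=0$, and define

$$U_j(l)=\max_{l\le b\le N}S_j(b),\qquad L_j(l)=\max_{1\le a\le l}\bigl(-S_j(a-1)\bigr).$$

Let $top_j(l)$ be the largest maximizing $b$, and $bot_j(l)$ the smallest maximizing $a$. For $l\le m$, the maximum weight of an interval of column $j$ containing rows $l$ and $m$ is

$$cov_j(l,m)=cov_j(m,l)=L_j(l)+U_j(m).$$

This quantity also underlies the dynamic program of [ACKT96].

**Lemma 3.1** *Both $top_j(l)$ and $bot_j(l)$ are nondecreasing in $l$. As functions of $t$, the former is nondecreasing and the latter is nonincreasing. If $l\le m\le top_j(l)$, then $top_j(m)=top_j(l)$. If $bot_j(l)\le m\le l$, then $bot_j(m)=bot_j(l)$. After $\tilde O(N^2)$ preprocessing, each quantity defined above can be computed at any $t\in T$ in $\tilde O(1)$ time.*

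**Proof:** Let $\rho_j(b)$ be the least $t\ge0$ at which $w_j[b+1,b']\ge0$ for some $b'>b$, with $\rho_j(N)=\infty$. Since weights are nondecreasing in $t$, $top_j(l)$ is the first $b\ge l$ with $\rho_j(b)>t$. This gives the structural claims about $top_j$.

If pixel $(b+1,j)$ is empty, then $\rho_j(b)=0$. Otherwise $\rho_j(b)$ is the least slope from the point $(g_j[1,b],x_j[1,b])$ to a later point of this form. One convex-hull scan in decreasing order of $b$ finds all these slopes. A binary tree of range maxima of $\rho_j$ then gives $top_j(l)$ in $O(\log N)$ time. The case of $bot_j$ is symmetric, and prefix sums give the other quantities. ▮

Let $B$ be a rectangle of pixels with rows $p,\dots,q$. Let $u=(l,j)$ and $v=(l',j')$ lie in $B$, with $j\le j'$. A *spine* from $u$ to $v$ in $B$ is a sequence $l=l_{j-1},l_j,\dots,l_{j'}=l'$ of rows in $[p,q]$. Define

$$V_B(u,v)=\max_{\text{spines}}\ \sum_{i=j}^{j'}cov_i(l_{i-1},l_i).\tag{1}$$

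This is the maximum weight of an admissible region that occupies columns $j,\dots,j'$ and, for some spine, contains rows $l_{i-1}$ and $l_i$ in each column $i$. The region may extend above and below $B$. Taking maxima over the pixels of $B$ for which (1) is defined, we put

$$In_B(v)=\max_uV_B(u,v),\qquad Out_B(u)=\max_vV_B(u,v),\qquad All_B=\max_{u,v}V_B(u,v).$$

Each of these is a maximum over a family of regions that does not depend on $t$, and is thus a lattice function. Every nonempty admissible region has a spine in $G$, so $F=\max(0,All_G)$.

We now define an undirected grid graph on the pixels. For $u=(l,j)$, let

$$c(u)=L_j(l)+U_j(l),\qquad h(u)=\tfrac12\bigl(L_j(l)-U_j(l)\bigr),\qquad \pi^\pm(u)=Hj\pm\tfrac12c(u),$$

where $H=3nN$. A vertical edge $uv$ has length $|h(u)-h(v)|$. A horizontal edge $uv$ has length $H-\frac12(c(u)+c(v))$, which is at least $H-n$. Let $d_B$ denote distance in the subgraph induced by $B$. We also use a source $\alpha$ with an arc of length $\pi^-(u)$ to each $u\in B$, and a sink $\omega$ with an arc of length $-\pi^+(v)$ from each $v\in B$.

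**Lemma 3.2** *Whenever $V_B(u,v)$ is defined, $d_B(u,v)=\pi^+(v)-\pi^-(u)-V_B(u,v)$. Moreover,*

$$d_B(\alpha,v)=\pi^+(v)-In_B(v),\quad d_B(u,\omega)=-\pi^-(u)-Out_B(u),\quad d_B(\alpha,\omega)=-All_B.$$

**Proof:** Since $L_j$ is nondecreasing and $U_j$ is nonincreasing, $h$ is nondecreasing along each column. For $a=(l,j)$ and $b=(m,j)$, it follows that

$$cov_j(l,m)=\tfrac12(c(a)+c(b))-|h(a)-h(b)|.$$

Let $v$ lie $\Delta\ge0$ columns to the right of $u$. The simple $u$–$v$ paths with exactly $\Delta$ horizontal edges correspond to the spines. By the identity above, such a path has length

$$\pi^+(v)-\pi^-(u)-\sum_i cov_i(l_{i-1},l_i)\le H\Delta+2n.$$

Any other simple path has at least $\Delta+2$ horizontal edges. Its length is at least $(\Delta+2)(H-n)>H\Delta+2n$. This proves the first formula.

If $u$ is strictly to the right of $v$, then $\pi^+(v)-\pi^-(u)-d_B(u,v)\le n-H<-n$. This is less than both $V_B(u,u)$ and $V_B(v,v)$. Such pairs therefore do not affect distances from $\alpha$ or to $\omega$, and the other formulas follow. ▮

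Let $\partial B$ be the set of pixels in the first or last row or column of $B$. The *summary* of $B$ at time $t$ consists of $All_B$ and the values $V_B(u,v)$, $In_B(v)$, and $Out_B(u)$ for $u,v\in\partial B$. To combine summaries, we use the following result of Fakcharoenphol and Rao. We recall its proof, because it is essential here that the distance matrices are not read in full.

**Lemma 3.3** ([FR06]; see also [GK18]) *Let $B_1,\dots,B_r$ be rectangles. Consider the union of the complete graphs on the sets $\partial B_i$ with edge lengths $d_{B_i}$, and suppose that each length can be read in $\tilde O(1)$ time. Then Dijkstra's algorithm, with arbitrary initial labels, can be run on this union in $\tilde O(\sum_i|\partial B_i|)$ time.*

**Proof:** List each boundary in cyclic order and halve the list recursively. This distributes the ordered pairs among matrices whose rows and columns are the two halves of a sublist. The matrices have $\tilde O(\sum_i|\partial B_i|)$ rows and columns in total. Shortest paths with interleaved ends on the boundary meet, so each matrix is Monge after its columns are reversed. For a $k\times k'$ Monge matrix, $\tilde O(k+k')$ preprocessing allows the minimum of any contiguous part of a row to be found in $\tilde O(1)$ time ([GMW15]; see [GK18, Theorem 1]).

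In each matrix, offset the rows of finished vertices by their labels, and assign each column to its best such row, preferring the earliest in a tie. By the Monge property, the rows own intervals of columns, in order. A newly finished row takes a suffix of the columns owned by earlier rows and a prefix of those owned by later rows. Two binary searches locate this range.

Cut the intervals at finished columns, and keep the minimum of each unfinished part in a heap, together with the initial labels. Finishing a row or a column creates $O(1)$ parts, and each part is deleted at most once. ▮

Rectangles $B_1,\dots,B_r\subseteq B$ *tile* $B$ if every edge of $B$ lies in one of them, and every pixel common to two of them is on the boundary of both.

**Lemma 3.4** *Suppose that $B_1,\dots,B_r$ tile $B$, and that each entry of their summaries at time $t$ can be read in $\tilde O(1)$ time. In $\tilde O(\sum_i|\partial B_i|)$ time, we can compute $All_B$, all values of $In_B$ and $Out_B$ on $\partial B$, and all values of $V_B(u,\cdot)$ on $\partial B$ for one given $u\in\partial B$.*

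**Proof:** Lemma 3.2 converts between summary entries and distances. Let $K=\bigcup_i\partial B_i$, which contains $\partial B$. Every path in $B$ splits, at boundary pixels of the tiles, into subpaths that each lie in one tile.

Thus Lemma 3.3, started from $u$, gives $d_B(u,\cdot)$ on $K$. Started with the label $\min_{i:z\in\partial B_i}d_{B_i}(\alpha,z)$ at each $z\in K$, it gives $d_B(\alpha,\cdot)$ on $K$. A symmetric run gives $d_B(\cdot,\omega)$. Finally, $d_B(\alpha,\omega)$ is the least of the values $d_{B_i}(\alpha,\omega)$ and $d_B(\alpha,z)+d_{B_i}(z,\omega)$, over all $i$ and $z\in\partial B_i$. ▮

### 3.2 Blocks and their loads

Let $\sigma\le N$ be a power of two. Cut the grid along the rows and columns numbered $1,1+\sigma,1+2\sigma,\dots$ and $N$. A *$\sigma$-block* is a rectangle between consecutive cuts, including the cuts themselves. There are $O(N^2/\sigma^2)$ such blocks, each with at most $4\sigma$ boundary pixels. For $\sigma>1$, a $\sigma$-block is tiled by at most four $(\sigma/2)$-blocks, called its *children*. A 1-block has four pixels, so its summary can be computed directly in $\tilde O(1)$ time.

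Let $B$ be a block with rows $p,\dots,q$. A column $j$ of $B$ is *open upward* if $top_j(p)<q$, and *open downward* if $bot_j(q)>p$. If a column is not open upward, all spines in $B$ lead to the same upper end in that column. The tuples above $B$ in that column then have no influence on the choice of spine. We accordingly define the *load* of $B$ by

$$\lambda_B(t)=\sum_{j\text{ open upward}}g_j[p,top_j(q)]\ +\sum_{j\text{ open downward}}g_j[bot_j(p),q].$$

**Lemma 3.5**

*(a) The load of a block is at least that of each of its children.*

*(b) For every $\sigma$ and $t$, the loads of all $\sigma$-blocks sum to at most $8n$.*

*(c) For each $\sigma$-block, $T$ splits into $O(\sigma)$ runs of consecutive times, called periods. In each period, the two sets of open columns are fixed and the load is nondecreasing.*

**Proof:** We use Lemma 3.1 throughout. We treat the upward terms; the downward terms are symmetric.

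(a) Let column $j$ be open upward in a child with rows $p',\dots,q'$. Then $top_j(p)\le top_j(p')<q'\le q$, so it is open upward in the parent. Also $[p',top_j(q')]\subseteq[p,top_j(q)]$.

(b) Fix a vertical strip of $\sigma$-blocks and one of its columns $j$. List, from bottom to top, the row ranges $[p_1,q_1],[p_2,q_2],\dots$ of the blocks in which $j$ is open upward. Then

$$top_j(q_i)\le top_j(p_{i+1})<q_{i+1}\le p_{i+2}.$$

Hence each row lies in at most two of the intervals $[p_i,top_j(q_i)]$. There are two directions, and a column lies in at most two strips. Each tuple is therefore counted at most eight times.

(c) Since $top_j(p)$ is nondecreasing in $t$, each of the at most $\sigma+1$ columns changes its upward status at most once. Between changes, the intervals $[p,top_j(q)]$ can only grow. ▮

**Lemma 3.6** *Fix a block $B$ and one of its periods. There are quantities $\kappa_i(t)$, one for each column of $B$ and each computable in $\tilde O(1)$ time, with the following property. For $u,v\in B$ in columns $j\le j'$, there is a lattice function $\hat V_B(u,v)$ such that, at every time $t$ of the period,*

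$$V_B(u,v)=\hat V_B(u,v)+\sum_{i=j}^{j'}\kappa_i(t),$$

*and the slope of $\hat V_B(u,v)$ at $t$ is at most $\lambda_B(t)$.*

**Proof:** For $l\in[p,q]$, we write $U_i(l)=\kappa_i^++\hat U_i(l)$ and $L_i(l)=\kappa_i^-+\hat L_i(l)$, as follows.

- If column $i$ is open upward, put $\kappa_i^+=S_i(p-1)$ and $\hat U_i(l)=\max_{b\ge l}w_i[p,b]$. Otherwise put $\kappa_i^+=U_i(q)$ and $\hat U_i(l)=0$.
- If column $i$ is open downward, put $\kappa_i^-=-S_i(q)$ and $\hat L_i(l)=\max_{a\le l}w_i[a,q]$. Otherwise put $\kappa_i^-=L_i(p)$ and $\hat L_i(l)=0$.

The cases that are not open are valid because, by Lemma 3.1, $top_i$ or $bot_i$ is then constant on $[p,q]$.

Let $\kappa_i=\kappa_i^++\kappa_i^-$. Define $\hat V_B$ by (1), using $\hat L_i$ and $\hat U_i$ in place of $L_i$ and $U_i$. Every spine uses each of the columns $j,\dots,j'$ once, which gives the stated identity.

With the open columns fixed, $\hat V_B(u,v)$ is a maximum of integer lines in which each pixel is counted at most twice. It is thus a lattice function. Its active line at $t$ is obtained from an optimal spine by using the ends $top_i$ and $bot_i$. A column open upward contributes a slope $g_i[p,top_i(l)]\le g_i[p,top_i(q)]$. A column open downward contributes at most $g_i[bot_i(p),q]$. The total is at most $\lambda_B(t)$. ▮

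### 3.3 Building and using the tables

Fix a power of two $s\le N$, and put $\Lambda=s^2n/N^2\ge1$. A block is *light* at time $t$ if its load is at most $\Lambda$. We tabulate a block only for the times at which it is light.

**Lemma 3.7** *In time $\tilde O(n^{2/3}N^{2/3}s^{8/3}+n^{2/3}N^{4/3}s^{1/3})$, we can build tables with the following property. Given a $\sigma$-block with $\sigma\le s$ and a time in $T$ at which it is light, after $\tilde O(\sigma)$ work each entry of its summary can be read in $\tilde O(1)$ time.*

**Proof:** We proceed in increasing order of $\sigma$. No tables are needed for $\sigma=1$.

Let $B$ be a $\sigma$-block with $\sigma>1$. By Lemma 3.5(c), its light times form a prefix of each period. They are thus the times of $T$ in $r=O(\sigma)$ disjoint intervals $J_1,\dots,J_r$, with ends in $T$ and lengths $\tau_1,\dots,\tau_r$. Binary searches find the periods and these intervals in $\tilde O(\sigma^2)$ time. Whenever $B$ is light, so are its children, by Lemma 3.5(a). At such a time, one application of Lemma 3.4 to $B$ costs $\tilde O(\sigma)$.

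*The entries $V_B$.* Fix $u\in\partial B$. On each $J_i$, apply Lemma 2.2 to the $O(\sigma)$ functions $\hat V_B(u,v)$ with $v\in\partial B$. By Lemma 3.6 and convexity, their slopes on $J_i$ are at most $\Lambda$. Lemma 3.4 and the prefix sums of the $\kappa$'s evaluate all of them at one time in $\tilde O(\sigma)$ steps. Since $\sum_i\tau_i\le1$, we have $\sum_i\tau_i^{1/3}\le r^{2/3}$. The number of evaluations is therefore

$$\tilde O\Bigl(\sum_{i=1}^r\bigl(1+(\tau_i\sigma^2\Lambda^2)^{1/3}\bigr)\Bigr)=\tilde O(\sigma^{4/3}\Lambda^{2/3}).$$

There are $O(\sigma)$ choices of $u$ and $O(N^2/\sigma^2)$ blocks, so the cost for this value of $\sigma$ is

$$\tilde O(N^2\sigma^{4/3}\Lambda^{2/3}).\tag{2}$$

*The entries $In_B$, $Out_B$, and $All_B$.* These compare spines over different ranges of columns, so Lemma 3.6 does not apply. However, there are only $O(\sigma)$ of them, and we can tabulate them as they are.

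Let $m_B$ be the number of tuples in the full columns of $G$ that meet $B$. All these functions have slopes at most $m_B$. By Lemma 2.2(a), they have $O(1+(\sigma m_B)^{2/3})$ distinct breakpoints in the whole of $[0,1]$. Tabulating them on $J_1,\dots,J_r$ therefore takes $\tilde O(\sigma+(\sigma m_B)^{2/3})$ applications of Lemma 3.4.

Since $\sum_Bm_B=O(nN/\sigma)$, Hölder's inequality gives $\sum_Bm_B^{2/3}=O(n^{2/3}(N/\sigma)^{4/3})$. The cost for this value of $\sigma$ is thus

$$\tilde O(N^2+n^{2/3}N^{4/3}\sigma^{1/3}).\tag{3}$$

Summing (2) and (3) over $\sigma\le s$ and substituting for $\Lambda$ gives the stated construction time. To read a summary, we locate the interval $J_i$ and compute the prefix sums of the $\kappa$'s in $\tilde O(\sigma)$ time. Each entry then needs one table lookup. ▮

**Lemma 3.8** *With these tables, $F(t)$ can be computed in $\tilde O(N^2/s)$ time for every $t\in T$.*

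**Proof:** Start with the $s$-blocks. Repeatedly replace a block by its children if it is neither light nor a 1-block. The resulting blocks tile $G$.

By Lemma 3.5(b), for each $\sigma$ at most $8n/\Lambda=8N^2/s^2$ of the $\sigma$-blocks are not light. The boundaries of all visited blocks therefore have total size

$$O\Bigl(\frac{N^2}{s}+\frac{N^2}{s^2}\sum_{\sigma=1,2,4,\dots,s}\sigma\Bigr)=O(N^2/s).$$

Computing the load of a $\sigma$-block takes $\tilde O(\sigma)$ time, and so does preparing its summary if it is a tile. Lemma 3.4 now gives $All_G$, and hence $F(t)$. ▮

The main result follows by balancing Lemmas 3.7 and 3.8.

**Theorem 3.1** *For a Boolean objective attribute and $2\le N\le\sqrt n$, the polygon $conv(P)$ and an admissible region of minimum entropy can be computed deterministically in*

$$O(n)+\tilde O(n^{2/3}N^{18/11})$$

*time. This is $\tilde O(n^{49/33})$ for all such $N$, and $O(n)$ for $N\le n^{1/5}$.*

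**Proof:** Count the tuples in each pixel in $O(n)$ time, and carry out the preprocessing of Lemmas 3.1 and 3.7. By Lemmas 2.1 and 2.2, $\tilde O(n^{2/3})$ applications of Lemma 3.8 give all pieces of $F$. Repeating this with the classes exchanged gives $conv(P)$. Apart from counting, the time is

$$\tilde O\bigl(n^{2/3}(N^{2/3}s^{8/3}+N^{4/3}s^{1/3}+N^2/s)\bigr).$$

For $s=\Theta(N^{4/11})$, the three terms in the parentheses have orders $N^{18/11}$, $N^{16/11}$, and $N^{18/11}$. All weights and lengths are polynomially bounded multiples of $1/(4M)$, so they fit in $O(1)$ words.

Now choose a vertex that minimizes $E$. If it is $(0,0)$ or $(n_1,n_2)$, output $G$. Otherwise take a time of $T$ in its piece, and find a shortest $\alpha$–$\omega$ path in the full grid graph in $\tilde O(N^2)$ time. Extend its spine by $bot$ and $top$ in each column. The resulting admissible region has maximum weight, and by Lemma 2.1 its class counts are those of the chosen vertex. ▮

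## 4 The Number of Touching Oracles

The algorithm above makes each probe cheaper, but still uses about $n^{2/3}$ probes. We show that this number is necessary for black-box methods. Here the oracle receives a slope and a choice of the upper or lower chain of $conv(P)$, and returns the tangent vertex (the left one in a tie).

**Theorem 4.1** *Let $n$ be even and sufficiently large, let $n^{1/3}\le N\le\sqrt n$, and allow arbitrary pixel counts. Suppose that a deterministic algorithm knows $N$, $n_1$, and $n_2$, and otherwise sees the data only through the touching oracle. Then it needs $\Omega(n^{2/3})$ calls in the worst case to find the minimum entropy over admissible regions.*

**Proof:** Let $n_1=n_2=\nu=n/2$. The function $e(\xi,\eta)=E(\nu\xi,\nu\eta)$ does not depend on $\nu$. The Hessian of $f$ at a positive point is positive semidefinite, with kernel spanned by that point. Hence $e$ has a negative definite Hessian at $(1/4,3/4)$. Its gradient there is a positive multiple of $(1,-1)$.

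Put $E_0=e(1/4,3/4)$. Near $(\nu/4,3\nu/4)$, the curve $E=E_0$ thus contains an arc $C$ of width $\Theta(\nu)$ that is a graph with slopes in $[1/2,2]$ and second derivative $-\Theta(1/\nu)$. We take $C$ to be a sufficiently short fixed arc of $e=E_0$, scaled by $\nu$. We have $E>E_0$ just below $C$, and by concavity $E<E_0$ strictly above any tangent of $C$.

Let $Q=\lceil\nu^{1/3}\rceil$. Among the slopes of the middle half of $C$, there are $\Omega(Q^2)$ reduced fractions $a/b$ with $Q\le b\le2Q$. For each of them, consider the window of horizontal radius $2Q$ around the point of tangency. In this window, $C$ is within $O(Q^2/\nu)=O(1/Q)$ of its tangent. The lattice lines of slope $a/b$ have vertical spacing $1/b$, and their lattice points have horizontal spacing $b$. So the window contains a lattice point $z^+$ strictly above the tangent and a lattice point $z^-$ strictly below $C$, both within vertical distance $O(1/Q)$ of $C$.

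The slopes differ by at least $1/(4Q^2)$, so the points of tangency are $\Omega(\nu/Q^2)=\Omega(Q)$ apart. Keep every $k$-th window, for a large constant $k$, and keep at most $N^2-1$ windows. This leaves $r=\Omega(n^{2/3})$ pairs $z_i^\pm$, numbered from left to right.

For points of $C$ in three different kept windows, the middle one lies $\Omega(k^2Q^2/\nu)=\Omega(k^2/Q)$ above the chord of the other two. For large $k$, this exceeds the $O(1/Q)$ displacements. Any choice of one point from each pair therefore gives a strictly concave chain, with slopes in $[1/2-o(1),2+o(1)]$. It remains strictly concave when we add $(0,0)$ and $(\nu,\nu)$, since the new edges have slopes near $3$ and $1/3$.

Given such a chain, use its $r+1$ edge vectors, in order, as the class counts of the first $r+1$ pixels in column-major order. Leave the other pixels empty. The counts of any set of pixels lie in the polygon bounded by the chain and its reflection through $(\nu/2,\nu/2)$. The vertices of this polygon come from prefixes and suffixes of the column-major order, which are admissible. Hence the polygon is $conv(P)$.

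Let instance 0 use all the points $z_i^-$. Its minimum entropy exceeds $E_0$, since $E$ is invariant under the reflection and is largest at the two corners. For $3\le i\le r-2$, let instance $i$ replace $z_i^-$ by $z_i^+$. Its minimum entropy is below $E_0$.

The oracle can distinguish instances 0 and $i$ only at slopes between those of $z_{i-2}^-z_{i-1}^-$ and $z_{i+1}^-z_{i+2}^-$. A slope lies in at most four of these ranges. An algorithm that makes fewer than $(r-4)/4$ calls on instance 0 therefore behaves identically on some instance $i$, and errs on one of the two. ▮

## 5 Generalizations

### 5.1 Based-monotone regions

A region is *based-monotone* if it consists of a prefix, possibly empty, of each column. The columns are then independent, and no tables are needed.

**Theorem 5.1** *For a Boolean objective attribute and $N\le\sqrt n$, a based-monotone region of minimum entropy can be computed in $O(n)$ time.*

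**Proof:** For each column, take the convex hull of the class counts of its $N+1$ prefixes. These points are already sorted, so this takes $O(N)$ time per column. The hull for the whole family is the Minkowski sum of the column hulls. Each of its two chains from $(0,0)$ to $(n_1,n_2)$ is obtained by sorting the edges of the corresponding column chains by direction.

An edge is a nonnegative integer vector $(a,b)$ with $1\le a+b\le n$. Distinct ratios $a/(a+b)$ differ by at least $1/n^2$, so the integer keys $\lfloor n^2a/(a+b)\rfloor$ give the correct order. Radix sorting takes $O(n+N^2)=O(n)$ time. We then choose the vertex that minimizes $E$. The edges preceding it on its chain identify a prefix in every column. ▮

### 5.2 Other objective functions

Theorem 3.1 computes the whole polygon $conv(P)$. It therefore applies to any concave function of the two class counts whose values can be compared in unit time, such as the Gini index.

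It also applies to the segmentation problem of Asano et al. [ACKT96]. Consider an image of $m=N^2$ pixels with integer gray levels in $[0,\gamma]$. The interclass variance of a region $R$ is proportional to

$$\frac{D^2}{|R|}+\frac{D^2}{m-|R|},$$

where $D$ is the sum over $R$ of the deviations from the mean level of the image. It is taken to be zero for the trivial splittings.

Give a pixel of level $z$ the class counts $(\gamma-z,z)$, so that $n=\gamma m$. Then $|R|$ and $D$ are linear in the class counts, and the interclass variance is convex in them. An admissible region that maximizes it can thus be found in $\tilde O(\gamma^{2/3}m^{49/33})$ time. For a fixed number of gray levels, this improves both the $O(m^2)$ bound of [ACKT96] and its sharpening to $O(m^{5/3})$ by the lattice bound.

## 6 Concluding Remarks

We have shown that the probes for an optimal admissible region can share enough work to cost $\tilde O(N^{18/11})$ each, which is less than the size of the grid. The result is a worst-case guarantee, and we have not implemented the algorithm. Its tables may occupy space comparable to its running time, and branch-and-bound is likely to be preferable on data for which few probes suffice.

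We do not claim that the exponent $18/11$ is optimal. In Lemma 3.7, a whole row of a summary is recomputed even when only one of its entries has a breakpoint, and avoiding this would lower the exponent. It also remains open whether a similar saving is possible for an objective attribute with three or more classes.
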